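\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\title{Formation Control without Position Sensing using Weakly Pulse-Coupled Oscillators with Propagation Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pulse-coupled oscillators can coordinate robot headings through anonymous pulses that carry no data. In this paper, we prove that the same pulses can coordinate positions when they travel at a finite speed. The robots circle at constant speed with a bounded turning rate, react to pulses only through a phase response function, and measure no position, bearing, or range. For rationally independent frequencies and a phase response of negative mean, sufficiently weak coupling brings the orbit centers together on every fixed rooted network, to any prescribed accuracy and from any given bounded set of initial positions. With equal orbit radii, a connected undirected network, a compass, and one stored vector per robot, the centers form any prescribed shape in the same sense. For identical robots in an all-to-all network with an irrational ratio of turning to firing frequency, we analyze the desynchronization rule of Anglea and Wang with a widened response window. We give a criterion, sharp apart from its boundary, for convergence to a common circle with even spacing, up to an error proportional to the coupling. This result requires weak coupling, separated initial headings, phases initialized to the headings, and travel times that are short compared with the firing period. With the original window, we prove local convergence.

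Index - control constraint, formation control, circular formation, propagation delay, pulse-coupled oscillators, phase response functions
\end{abstract}

\section{Introduction}

Many tasks for a robotic network, including ocean sampling and aerial patrol, require the robots to gather and hold a formation. The vehicles often cannot stop, cannot turn quickly, and have little access to localization or data links. It is therefore important to know how little information a formation needs.

The standard controllers for circular formations use the relative positions or bearings of neighbors \cite{Marshall,SPL07,SPL08,ElHawwary}. Less can be enough. Jiang, Deghat, and Anderson \cite{Jiang} estimate relative positions from distances measured during circular motion. Suttner and Sun \cite{SuttnerSun} and Suttner \cite{Suttner} stabilize formations from distance measurements by oscillatory inputs, an approach related to source seeking \cite{Cochran}. However, these methods still require a sensor that reports distances.

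The pulse-coupled oscillator (PCO) model \cite{Peskin,Mirollo} asks for much less. An oscillator learns only that some neighbor has fired. It does not know which neighbor fired or when the pulse was sent. Gao and Wang \cite{GaoMotion} used such pulses to regulate headings in collective motion. Anglea and Wang \cite{AW} showed how to synchronize and desynchronize headings under a turning rate constraint, and closed by asking whether their results extend to general motion coordination. In their experiments, pulse delay caused a backward drift of the headings, which they reduced in the desynchronization algorithm by switching off the backward coupling.

In this paper, we show that backward coupling and propagation delay together provide position feedback. A circling robot meets pulses slightly more often while it moves toward their source. If each pulse briefly straightens its path, then its orbit drifts toward the source. We turn this observation into two results for the rate-constrained mechanism of \cite{AW}, to which we add a constant forward speed and a constant turning bias. Both results hold for sufficiently weak coupling.

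The first concerns robots with rationally independent frequencies and a phase response of negative mean. From a given bounded set, their orbit centers gather to any prescribed accuracy on every rooted network. With equal radii, undirected links, and a small compass-based steering term, the centers form any prescribed shape. The delays need not be short.

The second concerns identical robots in an all-to-all network with an irrational ratio of turning to firing frequency. Here the phases lock, and the drift no longer points toward the source. We determine when the desynchronization rule of \cite{GaoPRF,AW}, with a widened window and short delays, produces the evenly spaced circular formation of \cite{SPL07}, up to an error proportional to the coupling. The robots need separated initial headings but need not start near the formation. For the original window we prove local convergence.

To our knowledge, these are the first formation theorems in which a phase response to anonymous pulses is the only interaction. Delayed swarmalator models \cite{Blum} include an explicit attraction between positions. The acoustic swarms simulated in \cite{Ziepke} steer along the gradient of the sound amplitude, and \cite{Haskovec} studies whether flocking survives a finite communication speed. We borrow the orbit center coordinates from \cite{SPL07}, the critical angle \(\pi/N\) of cyclic pursuit from \cite{Pavone}, and the classical method of averaging \cite{Sanders}.

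Section \ref{sec:prelim} reviews the oscillator model. Section \ref{sec:model} adds the motion of the robots and of the pulses. Sections \ref{sec:gather} and \ref{sec:ring} treat non-identical and identical robots, respectively. Section \ref{sec:concl} gives conclusions and limitations, and the appendices contain three technical proofs.

\section{Oscillator Preliminaries}\label{sec:prelim}

Consider \(N\) oscillators with phases \(\phi_k\in[0,2\pi)\) and natural frequencies \(\omega_k>0\). An oscillator fires when its phase reaches \(2\pi\), which we identify with \(0\). Oscillator \(k\) responds to the pulses of a fixed set \(\mathcal N_k\) of other oscillators. The network is \emph{rooted} if some oscillator influences every other one along a directed path.

A pulse received at phase \(\phi_k\) requests the adjustment
\begin{equation}
\psi_k=\varepsilon f(\phi_k),
\end{equation}
where \(\varepsilon>0\) is the coupling strength. The phase response function (PRF) \(f\) is Lipschitz on \((0,2\pi)\), and \(f(0)=0\). As in \cite{AW}, the adjustment is made at a finite rate \(a_k\in(0,\omega_k)\):
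\begin{equation}\label{eq:phase}
\dot\phi_k=\omega_k+u_k .
\end{equation}
Here \(u_k=a_k\operatorname{sgn}\psi_k\) for a time \(|\psi_k|/a_k\), and \(u_k=0\) afterward. An unfinished adjustment is discarded when another pulse arrives or the oscillator fires. Simultaneous arrivals count as one. At time \(0\), no pulse is in flight and no adjustment is in progress.

We will use the following standard fact about linear consensus; see \cite{Moreau}. Write \(\diam\xi=\max_{j,k}|\xi_j-\xi_k|\).

\begin{lemma}\label{lem:cons}
Let \(\xi_k'=\sum_j w_{kj}(s)(\xi_j-\xi_k)+d_k(s)\), where \(0\le w_{kj}\le w_1\), and \(w_{kj}\ge w_0>0\) on the edges of a fixed rooted network. There is \(C=C(N,w_0,w_1)\) such that, for \(s\ge s_0\),
\[
\diam\xi(s)\le Ce^{-(s-s_0)/C}\diam\xi(s_0)+C\sup_{[s_0,s]}|d| .
\]
\end{lemma}
\begin{proof}
The transition matrix over a unit interval is stochastic, and the entries in the column of a root are bounded below by a positive constant. It therefore contracts the diameter by a fixed factor. Now apply variation of constants.
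\end{proof}

\section{Pulse-Based Motion Coordination}\label{sec:model}

Robot \(k\) has position \(x_k\in\mathbb C\), heading \(\theta_k\), speed \(v_k>0\), and turning bias \(\Omega_k>0\). Its orbit radius is \(\rho_k=v_k/\Omega_k\). It moves according to
\begin{equation}\label{eq:robot}
\dot x_k=v_ke^{\ii\theta_k},\quad
\dot\theta_k=\Omega_k+u_k-\frac{2\varepsilon}{\rho_k}\re(\bar b_ke^{\ii\theta_k}).
\end{equation}
The term \(u_k\) is the heading control of \cite{AW}. The stored constants \(b_k\in\mathbb C\) are zero except in Theorem \ref{thm:gather}(b). If \(\Omega_k+a_k\) is below the maximum turning rate of robot \(k\), then the heading rate constraint holds for small \(\varepsilon\). Thus any positive maximum rates can be accommodated.

Pulses travel at a speed \(c>\max_kv_k\). A pulse fired by robot \(j\) at time \(t\) reaches robot \(k\) at time \(t+\tau\), where \(\tau\ge0\) is the unique solution of
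\begin{equation}\label{eq:delay}
c\tau=|x_k(t+\tau)-x_j(t)| .
\end{equation}

\begin{remark}
A finite \(c\) is necessary. Without delay, translating the initial position of one robot changes no arrival time, so it simply translates that robot's whole path. No rule based on the pulses could then regulate relative positions.
\end{remark}

The \emph{orbit center} of robot \(k\) is \(z_k=x_k+\ii\rho_ke^{\ii\theta_k}\). By \eqref{eq:robot},
\begin{equation}\label{eq:center}
\dot z_k=-\rho_ku_ke^{\ii\theta_k}+\varepsilon\big(b_k+\bar b_ke^{2\ii\theta_k}\big).
\end{equation}
A completed adjustment therefore moves the center by \(-\varepsilon\rho_kf(\phi_k)e^{\ii\theta_k}+O(\varepsilon^2)\), where the phase and heading are taken at the arrival of the pulse.

The \emph{slow state} \(y\) consists of the differences of the centers. In Section \ref{sec:ring} it also contains the differences of the phases. A \emph{free motion} is the solution with \(\varepsilon=0\) through a state of the network, extended to all real times. Its slow state is constant.

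The \emph{kick} of an arrival at robot \(k\) in a free motion is the change of \(y\) obtained by adding \(-\rho_kf(\phi_k)e^{\ii\theta_k}\) to \(z_k\) and \(f(\phi_k)\) to \(\phi_k\). The arrival is \emph{\(d\)-crowded} if it is within time \(d\) of another arrival at \(k\) or of a firing of \(k\). Let \(b\) denote the change of \(y\) obtained by adding \(b_k\) to each \(z_k\).

\begin{lemma}\label{lem:avg}
Let \(Y\) be a locally Lipschitz vector field on an open set \(U\) of slow states. For each compact subset of \(U\), assume the following about the free motions with slow state in that subset.
\begin{enumerate}
\item[(A1)] The sum of the kicks in \([0,H]\), divided by \(H\), converges uniformly to \(Y(y)-b\) as \(H\to\infty\).
\item[(A2)] The largest possible number \(n_d(H)\) of \(d\)-crowded arrivals in \([0,H]\) satisfies \(\lim_{d\to0}\limsup_{H\to\infty}n_d(H)/H=0\).
\end{enumerate}
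Then, for every compact \(K\subset U\) and \(S,\delta>0\), the following holds for all sufficiently small \(\varepsilon\) and all \(t_0\ge0\). If the solution of \(\hat y'=Y(\hat y)\), \(\hat y(0)=y(t_0)\), stays in \(K\) on \([0,S]\), then
\[
|y(t_0+s/\varepsilon)-\hat y(s)|\le\delta\qquad(0\le s\le S).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{ap:avg}.
\end{proof}

We call \(\hat y'=Y(\hat y)\) the \emph{averaged system}, and drop the hats. Brackets \(\av{\cdot}\) will denote averages over independent uniform angles. Both averaged systems below are built from
\begin{equation}\label{eq:q}
q_{r,r'}(\zeta)=\big\langle e^{\ii\eta}\,|\zeta+re^{\ii\eta}+r'e^{\ii\eta'}|\big\rangle,\quad\zeta\in\mathbb C .
\end{equation}

\begin{lemma}\label{lem:q}
For \(r>0\) and \(r'\ge0\), the map \(q=q_{r,r'}\) is the gradient of a radial \(C^2\) function \(G\) with positive definite Hessian. In particular, \(q(\zeta)=w(|\zeta|)\zeta\) with \(w\) continuous and positive on \([0,\infty)\), and \(|q(\zeta)|\) increases with \(|\zeta|\). Moreover, \(q\) is \(1\)-Lipschitz and \(|q(\zeta)|\le\min\{|\zeta|,r\}\).
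\end{lemma}
\begin{proof}
By the divergence theorem, \(q\) is the gradient of
\[
G(\zeta)=\frac1{2\pi r}\int_{|x|\le r}\av{|\zeta+x+r'e^{\ii\eta'}|}\,dx .
\]
This is the convolution of the Euclidean norm with a bounded, nonnegative, radial function of compact support. The Hessian of the norm at \(x\) is \(|x|^{-1}\) times the projection orthogonal to \(x\). It is locally integrable and positive semidefinite, and it annihilates a given nonzero vector only for \(x\) on one line. Hence the Hessian of \(G\) is continuous and positive definite. The last two claims follow from \eqref{eq:q}, \(q(0)=0\), and \(\av{e^{\ii\eta}}=0\).
\end{proof}

\section{Gathering and Formation Shape under Heading Rate Constraint}\label{sec:gather}

In this section, the \(2N\) numbers \(\omega_1,\dots,\omega_N,\Omega_1,\dots,\Omega_N\) are assumed to be rationally independent. This holds for almost every choice of them.

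\subsection{Phase Response Function}

We require only that the PRF have negative mean:
\begin{equation}\label{eq:mean}
f_0=\frac1{2\pi}\int_0^{2\pi}f(\phi)\,d\phi<0 .
\end{equation}
For example, \(f\) may be a negative constant on \((0,2\pi)\). It may also be the desynchronizing PRF of \cite{GaoPRF,AW} with backward coupling stronger than forward coupling. Define
\begin{equation}
p_{kj}=\frac{|f_0|\,\omega_jv_k}{2\pi c}\,q_{\rho_k,\rho_j}.
\end{equation}

\begin{lemma}\label{lem:doppler}
Conditions (A1) and (A2) hold for all slow states, and the averaged system is
\begin{equation}\label{eq:avg1}
z_k'=b_k+\sum_{j\in\mathcal N_k}p_{kj}(z_j-z_k).
\end{equation}
\end{lemma}
\begin{proof}
Fix \(j\in\mathcal N_k\), and sample a free motion at the firings of \(j\). The \(N\) headings and the other \(N-1\) phases follow a rationally independent rotation of a torus. By Weyl's theorem, their time averages converge to uniform averages. The convergence is uniform over initial points and over bounded equicontinuous families of functions.

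The delay \(\tau\) is a Lipschitz function of the sampled headings and the centers. Hence the arrival phase \(\phi_k+\omega_k\tau\) is uniform and independent of the headings. In particular, a fraction \(O(d)\) of the arrivals is within time \(d\) of a firing of \(k\).

For a third robot \(j'\), let \(t'\) be the time at which a signal must leave \(j'\) to reach \(k\) together with the pulse from \(j\). A pulse from \(j'\) arrives within time \(d\) only if \(\phi_{j'}(t')\) is within \(O(d)\) of zero on the circle. This phase equals the sampled phase of \(j'\) plus a Lipschitz function of the headings and centers, so it is also uniform. Bounding these events by continuous cutoff functions proves (A2). The same cutoff handles the jump of \(f\) at zero. Thus (A1) holds, and it remains to compute the mean kick.

Fix the point \(x\) from which the pulse is fired. Let \(\eta=\theta_k+\Omega_k\tau\) be the heading of \(k\) at arrival, and put
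\[
D(\eta)=|z_k-\ii\rho_ke^{\ii\eta}-x| .
\]
By \eqref{eq:delay}, \(\theta_k=\eta-\Omega_kD(\eta)/c\). This is a bi-Lipschitz change of variable on the circle, since \(\Omega_k|D'|\le v_k<c\). Integration by parts gives
\begin{align*}
\int e^{\ii\eta}\,d\theta_k&=\int e^{\ii\eta}\Big(1-\frac{\Omega_k}{c}D'(\eta)\Big)d\eta\\
&=\frac{\Omega_k}{c}\int\ii e^{\ii\eta}D(\eta)\,d\eta .
\end{align*}
Now average over \(x=z_j-\ii\rho_je^{\ii\theta_j}\). The mean kick to \(z_k\) is
\[
\frac{f_0v_k}{c}\av{-\ii e^{\ii\eta}D(\eta)}=\frac{f_0v_k}{c}\,q_{\rho_k,\rho_j}(z_k-z_j),
\]
where \(\eta\) is now uniform. Since \(q\) is odd, \(f_0<0\), and \(j\) fires at rate \(\omega_j/2\pi\), we obtain \eqref{eq:avg1}.
\end{proof}

No expansion in \(1/c\) was used, so the mean kick points exactly toward the sender's center for delays of any length.

\subsection{Gathering and Formation Shape with Heading Rate Constraint}

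\begin{theorem}\label{thm:gather}
Let the \(2N\) frequencies be rationally independent, and let \eqref{eq:mean} hold. Consider either of the following cases.
\begin{enumerate}
\item[(a)] The network is rooted, and \(b_k=z_k^*=0\) for all \(k\).
\item[(b)] The network is undirected and connected, the radii \(\rho_k\) are equal, \(z_1^*,\dots,z_N^*\in\mathbb C\) are arbitrary, and
\[
b_k=-\sum_{j\in\mathcal N_k}p_{kj}(z_j^*-z_k^*).
\]
\end{enumerate}
For all \(L,\delta>0\) there are \(\varepsilon_0,S>0\) such that the following holds for \(0<\varepsilon<\varepsilon_0\). Every trajectory with initial distances at most \(L\), whatever its initial headings and phases, satisfies
\[
\diam\big(z(t)-z^*\big)\le\delta\qquad\text{for all }t\ge S/\varepsilon .
\]
\end{theorem}
\begin{proof}
We first show that \(z^*\) is globally asymptotically stable for \eqref{eq:avg1}, modulo translations.

In case (a), Lemma \ref{lem:q} puts \eqref{eq:avg1} in the form of Lemma \ref{lem:cons} with \(d=0\). The diameter does not increase, so the edge weights stay between positive constants determined by the initial diameter. The diameter therefore tends to zero.

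In case (b), let \(\xi_k=z_k-z_k^*\) and \(m_k=\omega_k/v_k\). Then \(m_kp_{kj}=m_jp_{jk}\), so \(\sum_km_k\xi_k\) is constant. After a translation it is zero. The derivative of \(\frac12\sum_km_k|\xi_k|^2\) is
\[
-\sum_{\{j,k\}}m_k(\xi_j-\xi_k)\cdot\big[p_{kj}(z_j-z_k)-p_{kj}(z_j^*-z_k^*)\big],
\]
where the sum is over edges and the dot is the Euclidean inner product. By strict convexity of \(G\) and connectivity, this is negative unless \(\xi=0\).

We now measure the slow state by \(\diam(z-z^*)\). Choose \(\delta'<\delta/2\) so that averaged solutions starting within \(\delta'\) stay within \(\delta/2\). Choose \(S\) so that, at time \(S\), every averaged solution is within \(\delta'/2\) if it starts from an allowed initial state or within \(\delta'\). Apply Lemmas \ref{lem:avg} and \ref{lem:doppler}, with accuracy \(\delta'/2\), on successive intervals of length \(S/\varepsilon\). The true state is within \(\delta'\) at the end of every interval, and within \(\delta\) throughout every interval after the first.
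\end{proof}

\begin{remark}
In case (a), the robots need no compass, no common starting time, and no knowledge of \(N\), \(c\), or the network. In case (b), each robot needs a compass to evaluate the last term of \eqref{eq:robot}, and \(b_k\) is computed in advance from the network and the desired shape. In neither case does a robot distinguish among the pulses it responds to.
\end{remark}

\section{Circular Formation under Heading Rate Constraint}\label{sec:ring}

We now consider \(N\ge3\) identical robots in an all-to-all network, with common parameters \(v,\Omega,\rho,\omega_0\), a common adjustment rate, and \(b_k=0\). Throughout this section,
\[
\nu=\Omega/\omega_0
\]
is irrational, and \(\theta_k(0)-\phi_k(0)\) is the same for all \(k\). The initialization \(\phi_k(0)=\theta_k(0)\) of \cite{AW} has this property. By \eqref{eq:phase} and \eqref{eq:robot}, heading differences then equal phase differences at all times.

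\subsection{Phase Response Function}

Let \(h=2\pi/N\). For \(0<\phi<2\pi\) we use
\begin{equation}\label{eq:prf}
f(\phi)=l_1(\Delta-\phi)_+-l_2(\phi-2\pi+\Delta)_+ ,
\end{equation}
where \(x_+=\max\{x,0\}\). The constants \(l_1,l_2\ge0\) are the forward and backward couplings, and \(\Delta\in[h,2h)\) is the window width. The PRF of \cite{GaoPRF,AW} has \(\Delta=h\). Stability will depend on the angle
\begin{equation}
\kappa=\arctan\big(\nu(\Delta-h)\big).
\end{equation}

Label the robots in firing order. Choose real lifts \(\vartheta_k\) of \(\phi_k-\omega_0t\) that decrease with \(k\), with \(\vartheta_{k+N}=\vartheta_k-2\pi\). All other indices are taken modulo \(N\). The slow state is \(y=(\zeta,g)\), where
\[
\zeta_k=z_{k-1}-z_k,\qquad g_k=\vartheta_{k-1}-\vartheta_k .
\]
Thus \(\sum_k\zeta_k=0\) and \(\sum_kg_k=2\pi\). The robots are evenly spaced on one circle at the state \(y^*\) given by \(\zeta_k=0\) and \(g_k=h\).

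Pulses keep causing small turns in the final formation, so we describe it as follows.

\begin{definition}\label{def:ring}
A \emph{ring motion} is a trajectory, defined for each small \(\varepsilon\), for which there are a point \(z_*\), a time \(T>0\), and an angle \(\Theta\) such that
\begin{gather*}
x_{k+1}(t+T)-z_*=e^{\ii\Theta}\big(x_k(t)-z_*\big),\\
\phi_{k+1}(t+T)=\phi_k(t),
\end{gather*}
and, with \(C\) independent of \(\varepsilon\),
\begin{equation}\label{eq:ring}
\limsup_{t\to\infty}\max_k\big(|z_k(t)-z_*|+|g_k(t)-h|\big)\le C\varepsilon .
\end{equation}
A trajectory \emph{converges to the ring motion} if it satisfies \eqref{eq:ring} for some point \(z_*\), and its state at the firings of robot \(1\) converges exponentially to that of the ring motion, modulo rigid motions of the plane. Instability is also understood modulo rigid motions.
\end{definition}

\subsection{Effects of Propagation Delay on the Orbit Centers}

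In the lemmas and proofs below we choose units with \(\rho=\omega_0=1\), so that \(v=\Omega=\nu<c\). Let
\[
Z=\diam z+2,\qquad U=\{y:\ \min_kg_k>Z/c\}.
\]
In a free motion every delay is at most \(Z/c\). On \(U\), each pulse therefore reaches all robots before the next firing. On a compact subset of \(U\), no arrival is \(d\)-crowded for small \(d\), so (A2) holds.

Suppose that robot \(j\) fires with heading \(\theta\) while robot \(k\) has phase \(\alpha\in(0,2\pi)\). Writing \(\zeta=z_j-z_k\) for this pair, \eqref{eq:delay} becomes
\begin{equation}\label{eq:tau}
\begin{gathered}
c\tau=D(\theta,\alpha+\nu\tau),\\
D(\theta,\gamma)=\big|\zeta-2\sin(\gamma/2)e^{\ii(\theta+\gamma/2)}\big| .
\end{gathered}
\end{equation}
The function \(D\) is \(1\)-Lipschitz in \(\gamma\) and in \(\zeta\). Between firings of \(j\), the angle \(\theta\) advances by \(2\pi\nu\), so it is equidistributed. Hence (A1) holds, and the mean kick to \(z_k\) is
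\begin{equation}\label{eq:P}
P(\zeta,\alpha)=-\big\langle e^{\ii(\theta+\alpha+\nu\tau)}f(\alpha+\tau)\big\rangle .
\end{equation}
After rescaling slow time by \(2\pi\), the averaged system is
\begin{equation}\label{eq:avg2}
\begin{aligned}
z_k'&=\sum_{m=1}^{N-1}P(z_{k+m}-z_k,\alpha_{km}),\\
\vartheta_k'&=\sum_{m=1}^{N-1}\av{f(\alpha_{km}+\tau_{km})},
\end{aligned}
\end{equation}
where \(\alpha_{km}=\vartheta_k-\vartheta_{k+m}\) and \(\tau_{km}\) is the delay from \(k+m\) to \(k\). The induced field \(Y\) is locally Lipschitz on \(U\).

Put \(q=q_{2\sin(h/2),0}\) and
\[
\beta=e^{-\ii h/2}\big(1+\ii\nu(\Delta-h)\big),\qquad\arg\beta=\kappa-h/2 .
\]
The next estimate has a small \emph{relative} error, whether the centers are close together or many radii apart.

\begin{lemma}\label{lem:link}
Let \(h<\Delta<2h\), \(\alpha_0\in\{h,2\pi-h\}\), and \(\lambda=|\alpha-\alpha_0|+(|\zeta|+2)/c\). For sufficiently small \(\lambda\),
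\[
cP(\zeta,\alpha)=\begin{cases}\big(l_2\beta+O(\lambda)\big)q(\zeta),&\alpha_0=2\pi-h,\\
\big(-l_1\bar\beta+O(\lambda)\big)q(\zeta),&\alpha_0=h.\end{cases}
\]
The constants depend only on \(N,\Delta,l_1,l_2,\nu\).
\end{lemma}
\begin{proof}
See Appendix \ref{ap:link}.
\end{proof}

Backward coupling thus makes each center pursue its predecessor with the deviation angle \(\kappa-\pi/N\). The condition \(0<\kappa<h\) says that this angle is smaller in magnitude than the critical angle \(\pi/N\) of linear cyclic pursuit \cite{Pavone}. More precisely, define the circulant operator
\[
(\mathcal Bp)_k=l_2\beta(p_{k-1}-p_k)-l_1\bar\beta(p_{k+1}-p_k).
\]
Its eigenvalue on \(p_k=e^{\ii kmh}\), \(1\le m\le N-1\), has real part
\begin{equation}\label{eq:sigma}
\begin{aligned}
\sigma_m&=(l_2-l_1)\re\big[\beta(e^{-\ii mh}-1)\big]\\
&=-2|\beta|(l_2-l_1)\sin\frac{m\pi}{N}\sin\Big(\frac{(m+1)\pi}{N}-\kappa\Big).
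\end{aligned}
\end{equation}
For \(0<\kappa<\pi/2\), all \(\sigma_m\) are negative exactly when
\begin{equation}\label{eq:crit}
l_2>l_1\quad\text{and}\quad\kappa<2\pi/N .
\end{equation}
If \(l_1>l_2\), then \(\sigma_{N-1}>0\). If \(l_2>l_1\) and \(\kappa>h\), then \(\sigma_1>0\).

\subsection{Analysis of the Averaged System}

Let \(\tau_*(\alpha)\) solve \eqref{eq:tau} with \(\zeta=0\). It does not depend on \(\theta\). Comparing the two sides of \eqref{eq:tau} at \(\tau=0\) and at \(\alpha+\nu\tau=2\pi\) gives \(0<\nu\tau_*<2\pi-\alpha\). The Lipschitz bounds on \(D\) give
\begin{equation}\label{eq:taustar}
|\tau_*'|\le\frac1{c-\nu},\qquad|\tau-\tau_*(\alpha)|\le\frac{|\zeta|}{c-\nu}.
\end{equation}

\begin{lemma}\label{lem:global}
Let \(h<\Delta<2h\), and assume \eqref{eq:crit}. For each \(\delta>0\) there is \(\mu_0=\mu_0(N,\Delta,l_1,l_2,\nu,\delta)>0\) with the following property. If \(L\ge0\) and \(\mu=(L+2)/c\le\mu_0\), then the solutions of \eqref{eq:avg2} with \(\min_kg_k(0)\ge\delta\) and \(\diam z(0)\le L+2\) stay in one compact subset of \(U\) and converge uniformly to \(y^*\).
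\end{lemma}
\begin{proof}
Let \(B>2\) be a constant to be chosen. We work on the maximal interval on which \(y\in U\) and \(Z<B(L+2)\). All delays are then at most \(B\mu\). We assume that \(B\mu\) is small. No other constant below depends on \(B\), \(L\), or \(c\).

\emph{Step 1: the phases stay separated.} In \(g_k'=\vartheta_{k-1}'-\vartheta_k'\), the pulses exchanged between \(k-1\) and \(k\) contribute \(f(g_k)-f(2\pi-g_k)+O(B\mu)\). Every other sender contributes \(O(g_k+B\mu)\), because \(f\) is Lipschitz on \((0,2\pi)\). Hence
\[
g_k'\ge(l_1+l_2)\Delta-C(g_k+B\mu).
\]
It follows that \(g_k\ge\delta_1\) throughout, for a constant \(\delta_1\in(0,h/2]\).

\emph{Step 2: the phases become nearly evenly spaced.} Put \(\tilde f(\alpha)=f(\alpha+\tau_*(\alpha))\) on \([\delta_1,2\pi-\delta_1]\). By \eqref{eq:taustar}, \(\tilde f\) is nonincreasing and uniformly Lipschitz. Its slope is at most \(-l_2/2\) on a fixed neighborhood of \(2\pi-h\). Let
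\[
\xi_k=\vartheta_k+kh-s\sum_{m=1}^{N-1}\tilde f(mh).
\]
Then \(\alpha_{km}=mh+\xi_k-\xi_{k+m}\), and
\[
\xi_k'=\sum_{m=1}^{N-1}w_{km}(s)(\xi_{k+m}-\xi_k)+O(\diam z/c),
\]
where \(-w_{km}\) is the difference quotient of \(\tilde f\) between \(mh\) and \(\alpha_{km}\). These weights are nonnegative and bounded, and \(w_{k,N-1}\) is bounded below by a positive constant. Since \(\diam\xi\le2\pi\), Lemma \ref{lem:cons} gives
\begin{equation}\label{eq:iss}
\diam\xi(s)\le Ce^{-(s-s_0)/C}+\frac Cc\sup_{[s_0,s]}\diam z .
\end{equation}
Given \(\lambda>0\), there is therefore a time \(s_1=s_1(\lambda)\) after which \(|\alpha_{km}-mh|+Z/c\le\lambda\) for all \(k,m\), provided \(B\mu\) is small enough.

\emph{Step 3: a Lyapunov function for the centers.} For small \(\lambda\) and \(s\ge s_1\), pulses with \(2\le m\le N-2\) arrive where \(f=0\), because \(\Delta<2h\). Put \(p_k=q(\zeta_k)\). Lemma \ref{lem:link} gives
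\[
cz_k'=l_2\beta p_k+l_1\bar\beta p_{k+1}+O(\lambda|p|),
\]
and so \(c\zeta'=\mathcal Bp+O(\lambda|p|)\). With \(G\) from Lemma \ref{lem:q}, let
\[
V=\sum_k\big(G(\zeta_k)-G(0)\big).
\]
Its gradient is \(p\). Let \(p^\perp\) be \(p\) minus its mean. By Parseval's identity,
\[
cV'\le\big(\max_m\sigma_m\big)|p^\perp|^2+C\lambda|p|^2 .
\]
Since \(\sum_kp_k/w(|\zeta_k|)=\sum_k\zeta_k=0\), the origin lies in the convex hull of the \(p_k\). Thus \(\max_k|p_k|\le\diam p\), and \(|p|\le C|p^\perp|\). We now fix \(\lambda\) so small that
\begin{equation}\label{eq:V}
cV'\le-|p|^2/C\qquad(s\ge s_1).
\end{equation}

\emph{Step 4: conclusion.} On \([0,s_1]\) we have \(|z_k'|\le N\sup|f|\), so \(Z\le C(L+2)\) there. Afterward \(V\) does not increase. By Lemma \ref{lem:q},
\[
(|\zeta_k|-1)/C\le G(\zeta_k)-G(0)\le2|\zeta_k| .
\]
Hence \(Z\le B_1(L+2)\) on the whole interval, with \(B_1\ge2\) independent of \(B\). Take \(B=2B_1\). Then choose \(\mu_0\) so that the preceding smallness conditions hold and \(B\mu_0<\delta_1\).

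The solution stays in a compact subset of \(U\) and never reaches \(Z=B(L+2)\), so the interval is \([0,\infty)\). By \eqref{eq:V}, \(\zeta\to0\) uniformly. Applying \eqref{eq:iss} with \(s_0=s/2\) then gives \(g_k\to h\) uniformly.
\end{proof}

We also need the linearization at \(y^*\). Call the parameters \emph{regular} if \(y^*\in U\) and, near each phase \(mh+\tau_*(mh)\), \(1\le m\le N-1\), the PRF is either identically zero or affine and nonzero. Then \(Y\) is smooth near \(y^*\), and \(Y(y^*)=0\).

The field \(Y\) commutes with the rotations \(R_\chi(\zeta,g)=(e^{\ii\chi}\zeta,g)\) and with cyclic relabeling. Its Jacobian at \(y^*\) is therefore \(A=\operatorname{diag}(A_\zeta,A_g)\), with circulant blocks acting on vectors of sum zero. By \eqref{eq:avg2},
\begin{equation}\label{eq:Ag}
(A_g\xi)_k=-\sum_{m=1}^{N-1}\tilde f'(mh)(\xi_{k+m}-\xi_k).
\end{equation}
This block is Hurwitz if all \(\tilde f'(mh)\le0\), with strict inequality for \(m=1\) or \(m=N-1\).

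To find \(A_\zeta\), put \(\gamma=\alpha+\nu\tau_*\). Linearizing \eqref{eq:tau} gives
\[
\tau-\tau_*=-\frac{\re\big(\zeta e^{-\ii(\theta+\gamma/2)}\big)}{c-\nu\cos(\gamma/2)}+O(|\zeta|^2).
\]
Substitution in \eqref{eq:P} gives \(P(\zeta,\alpha)=\Lambda(\alpha)\zeta+O(|\zeta|^2)\), where
\begin{equation}\label{eq:Lambda}
\Lambda(\alpha)=\frac{e^{\ii\gamma/2}\,(f'+\ii\nu f)(\alpha+\tau_*)}{2\big(c-\nu\cos(\gamma/2)\big)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:Az}
(A_\zeta\zeta)_k=\sum_{m=1}^{N-1}\Lambda(mh)(\zeta_{k+m}-\zeta_k).
\end{equation}

\begin{lemma}\label{lem:local}
Let the parameters be regular and \(A_g\) Hurwitz. For all sufficiently small \(\varepsilon\), there is a ring motion. If \(A_\zeta\) is Hurwitz, there is a neighborhood of \(y^*\), independent of \(\varepsilon\), such that every trajectory entering it converges to the ring motion. If \(A_\zeta\) has an eigenvalue with positive real part, the ring motion is unstable.
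\end{lemma}
\begin{proof}
See Appendix \ref{ap:local}.
\end{proof}

\subsection{Circular Formation with Heading Rate Constraint}

We can now state the main result, in the original units.

\begin{theorem}\label{thm:ring}
Let \(N\ge3\) identical robots in an all-to-all network follow \eqref{eq:phase}--\eqref{eq:delay}, with \(b_k=0\), \(\phi_k(0)=\theta_k(0)\), and \(\nu=\Omega/\omega_0\) irrational. Let the PRF be \eqref{eq:prf} with \(2\pi/N<\Delta<4\pi/N\).
\begin{enumerate}
\item[(a)] Suppose \(l_2>l_1\) and \(\kappa<2\pi/N\). For each \(\delta>0\) there is \(\mu_0=\mu_0(N,\Delta,l_1,l_2,\nu,\delta)>0\) such that the following holds whenever
\begin{equation}\label{eq:short}
\omega_0(L+2\rho)/c\le\mu_0 .
\end{equation}
For all sufficiently small \(\varepsilon\), every trajectory with initial distances at most \(L\) and initial headings pairwise at least \(\delta\) apart converges to a ring motion.
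\item[(b)] Suppose \(l_1>l_2\), or suppose \(l_2>l_1\) and \(\kappa>2\pi/N\). If \(\omega_0\rho/c\) is sufficiently small, then for all sufficiently small \(\varepsilon\) the ring motion exists and is unstable.
\end{enumerate}
\end{theorem}
\begin{proof}
Use normalized units, in which \(c\) is large in both cases. The phases \(mh\) avoid the corners of \eqref{eq:prf}, so the parameters are regular. Since \(l_1+l_2>0\), the block \eqref{eq:Ag} is Hurwitz. By \eqref{eq:Lambda} and \eqref{eq:Az},
\[
2cA_\zeta=\mathcal B+O(1/c).
\]
Part (b) now follows from \eqref{eq:sigma} and Lemma \ref{lem:local}.

In part (a), \(A_\zeta\) is Hurwitz for small \(\mu_0\), and \(\diam z(0)\le L+2\). By Lemma \ref{lem:global}, there is one finite slow time at which all the averaged solutions lie well inside the neighborhood of Lemma \ref{lem:local}. By Lemma \ref{lem:avg}, the true trajectories enter that neighborhood for small \(\varepsilon\). They therefore converge to the ring motion.
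\end{proof}

For the original window we have \(\kappa=0\), which is the critical case of \eqref{eq:sigma}. The delay itself then moves the pursuit angle into the stable range.

\begin{theorem}\label{thm:orig}
Consider the robots of Theorem \ref{thm:ring} with the original window \(\Delta=2\pi/N\), any \(l_1\ge0\), and any \(l_2>0\). Suppose \(v<c\) and \(\omega_0\rho/c<\pi/N\). For all sufficiently small \(\varepsilon\), every trajectory starting in a fixed neighborhood of \(y^*\) converges to a ring motion.
\end{theorem}
\begin{proof}
In normalized units, \(0<\tau_*\le2/c<h\). Thus \(y^*\in U\), and \(mh+\tau_*(mh)\in(mh,(m+1)h)\). The parameters are regular, and only \(m=N-1\) produces a response.

For this \(m\), we have \(c\tau_*=2\sin((h-\nu\tau_*)/2)\le h-\nu\tau_*\). Since \(c>\nu\), it follows that \(\nu\tau_*<h/2\). Write \(x=(h-\nu\tau_*)/2\in(0,\pi/2)\). Differentiating \eqref{eq:tau} at \(\zeta=0\) gives \(\tau_*'=-\cos x/(c+\nu\cos x)\).

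We check that \(c>\cos x\). For \(N\ge4\), this follows from \(c>N/\pi>1\). For \(N=3\), we have \(x>h/4=\pi/6\) and \(c>3/\pi>\cos(\pi/6)\). Hence \(1+\tau_*'>0\), so \(\tilde f'(2\pi-h)<0\) and \(A_g\) is Hurwitz.

By \eqref{eq:Lambda}, \(\arg\Lambda(2\pi-h)=\kappa_*-h/2\), where
\[
\kappa_*=\nu\tau_*/2+\arctan(\nu\tau_*)\in(0,3h/4).
\]
The calculation \eqref{eq:sigma}, with \(\kappa_*\) in place of \(\kappa\) and no forward term, shows that \(A_\zeta\) is Hurwitz. Apply Lemma \ref{lem:local}.
\end{proof}

\begin{remark}
If \(\Omega<\omega_0\), then \(\kappa<\Delta-h<h\), and \eqref{eq:crit} reduces to \(l_2>l_1\). The PRF of \cite{AW} designed for \(n\) robots then satisfies the criterion for every team size \(n<N<2n\), provided backward coupling dominates. The exact team size need not be known.
\end{remark}

\begin{remark}
Condition \eqref{eq:short} reads \(\omega_0L/c+2v/(\nu c)\le\mu_0\). For robots that are slow compared with the pulses, it allows an initial spread of order \(c/v\) orbit radii. For such robots, any given \(L\) can be accommodated by lowering \(\omega_0\) and \(\Omega\) in proportion, at the cost of a larger circle.
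\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that rate-constrained pulse coupling can coordinate positions as well as headings when the pulses have a finite speed. Under the assumptions of Theorem \ref{thm:gather}, non-identical robots gather or arrange their orbits in a prescribed shape. Under those of Theorem \ref{thm:ring}, one phase response function brings identical robots to a common circle and spaces them evenly on it. For these formations, this answers the motion coordination question of \cite{AW}.

The results require weak coupling, and we have not computed the thresholds for \(\varepsilon\) or \(\mu_0\). The drift of the centers is proportional to \(\varepsilon v/c\), so acoustic pulses are the natural setting. The model omits noise, currents, and collisions, and we report no experiments. Convergence from distant initial states for identical robots with the original window remains open, as does the effect of a communication network that changes with the positions.

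\appendices

\section{Proof of Lemma \ref{lem:avg}}\label{ap:avg}

Firings of robot \(j\) are at least \(2\pi/(\omega_j+a_j)\) apart. Since all speeds are below \(c\), the arrival time at robot \(k\) is an increasing, uniformly bi-Lipschitz function of the emission time. An interval of length \(H\) therefore contains at most \(C(1+H)\) arrivals. Each arrival causes a turn of at most \(\varepsilon\sup|f|\). Hence \(z_k\), \(\theta_k-\Omega_kt\), and \(\phi_k-\omega_kt\) change by at most \(C\varepsilon(1+H)\) on the interval.

Let \(K'\subset U\) be a compact neighborhood of \(K\), and suppose \(y(t)\in K'\). Compare the true motion on \([t,t+H]\) with the free motion through the state at time \(t\). For fixed \(H\), their positions, headings, and phases differ by \(O_H(\varepsilon)\). A pulse arriving at time \(t'\) has
\[
(c-v_j)\tau\le|x_k(t')-x_j(t')| ,
\]
so for small \(\varepsilon\) the delays are bounded independently of \(H\). Except for a bounded number of arrivals near the two ends of the interval, the arrivals of the two motions correspond one to one. Corresponding arrival times differ by \(O_H(\varepsilon)\).

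Fix \(d\), and consider a free arrival away from the ends that is not \(d\)-crowded. For small \(\varepsilon\), the corresponding true adjustment is completed, and its phase is away from the jump of \(f\). By \eqref{eq:center}, it changes \(y\) by \(\varepsilon\) times the kick, plus \(O_H(\varepsilon^2)\). Every remaining arrival contributes \(O(\varepsilon)\). The terms in \eqref{eq:center} that contain \(b_k\) contribute \(\varepsilon Hb+O(\varepsilon)+O_H(\varepsilon^2)\). By (A1),
\begin{multline*}
\Big|\frac{y(t+H)-y(t)}{\varepsilon H}-Y(y(t))\Big|\\
\le r(H)+\frac{C(1+n_d(H))}{H}+O_H(\varepsilon),
\end{multline*}
where \(r(H)\to0\).

By (A2), the right side can be made smaller than any \(r_0>0\) by choosing first \(d\), then \(H\), and then \(\varepsilon\). The sequence \(y(t_0+nH)\) is thus an Euler scheme for \(Y\) with step \(\varepsilon H\) and error at most \(r_0\varepsilon H\) per step. By the discrete Gronwall inequality, its distance from \(\hat y\) is at most \(C_S(r_0+\varepsilon H)\) up to slow time \(S\), as long as it stays in \(K'\). For small \(r_0\) and \(\varepsilon\), this bound also prevents exit from \(K'\). The variation within a step is \(O_H(\varepsilon)\), which completes the proof. \qed

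\section{Proof of Lemma \ref{lem:link}}\label{ap:link}

Write \(\ell=\min\{|\zeta|,1\}\). By Lemma \ref{lem:q}, \(\ell\le C|q(\zeta)|\), so it suffices to obtain an error \(O(\lambda\ell)\). We have \(\tau\le\lambda\) and \(1/c\le\lambda\), and we may assume \(c\ge2\nu\).

Let \(\tau_0\) be the delay at \(\theta=0\), and let \(\gamma_0=\alpha+\nu\tau_0\). For fixed \(\gamma\), the oscillation of \(D(\theta,\gamma)\) in \(\theta\) is at most \(2\min\{|\zeta|,2\}\le4\ell\). By \eqref{eq:tau}, \(c|\tau-\tau_0|\le4\ell+\nu|\tau-\tau_0|\). Therefore
\[
c|\tau-\tau_0|\le8\ell,\qquad|c\tau-D(\theta,\gamma_0)|\le8\nu\ell/c .
\]

Put \(E(\tau)=e^{\ii\nu\tau}f(\alpha+\tau)\). Since \(f\) is affine near \(\alpha_0\), we have \(E'=E_0+O(\lambda)\) on \([0,\lambda]\), where \(E_0=(f'+\ii\nu f)(\alpha_0)\). It follows that
\[
cE(\tau)=\text{const}+E_0D(\theta,\gamma_0)+O(\lambda\ell),
\]
with a constant independent of \(\theta\). That constant averages to zero in \eqref{eq:P}.

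Let \(r=2\sin(\gamma_0/2)\). The substitution \(\eta=\theta+\gamma_0/2+\pi\) gives \(\av{e^{\ii\theta}D(\theta,\gamma_0)}=-e^{-\ii\gamma_0/2}q_{r,0}(\zeta)\). Hence
\[
cP(\zeta,\alpha)=e^{\ii(\alpha-\gamma_0/2)}E_0\,q_{r,0}(\zeta)+O(\lambda\ell).
\]

Here \(\alpha-\gamma_0/2=\alpha_0/2+O(\lambda)\) and \(r=2\sin(h/2)+O(\lambda)\). We also have \(|q_{r,0}(\zeta)-q(\zeta)|=O(\lambda\ell)\). For \(|\zeta|\ge1\), this holds because \eqref{eq:q} is \(1\)-Lipschitz in \(r\). For \(|\zeta|\le1\), it follows from \(q_{r,0}(\zeta)=rq_{1,0}(\zeta/r)\) and Lemma \ref{lem:q}. Thus
\[
cP(\zeta,\alpha)=e^{\ii\alpha_0/2}E_0\,q(\zeta)+O(\lambda\ell).
\]
By \eqref{eq:prf}, \(e^{\ii\alpha_0/2}E_0\) equals \(l_2\beta\) for \(\alpha_0=2\pi-h\), and \(-l_1\bar\beta\) for \(\alpha_0=h\). \qed

\section{Proof of Lemma \ref{lem:local}}\label{ap:local}

\emph{Return map.} Near \(y^*\) and for small \(\varepsilon\), every pulse arrives and every turn ends before the next firing. The state at a firing of robot \(1\) is thus determined, up to translation, by \(y\) and \(\chi=\theta_1\). By regularity, each turn is either absent or has a fixed direction and a duration that depends smoothly on the state. One cycle acts as
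\[
y^+=y+\varepsilon W(y,\chi,\varepsilon),\quad\chi^+=\chi+2\pi\nu+\varepsilon X(y,\chi,\varepsilon),
\]
where \(W\) and \(X\) extend smoothly through \(\varepsilon=0\), and \(\av{W(y,\chi,0)}=Y(y)\). By rotational symmetry, the return map modulo rigid motions is
\[
\Pi(y)=R_{-2\pi\nu-\varepsilon X(y,0,\varepsilon)}\big(y+\varepsilon W(y,0,\varepsilon)\big).
\]

\emph{Fixed point.} For \(\varepsilon>0\), the fixed point equations are \(\Pi_\zeta(y)=\zeta\) and \(W_g(y,0,\varepsilon)=0\). When \(\zeta=0\), the component \(W_g\) does not depend on \(\chi\), so at \(\varepsilon=0\) it equals \(Y_g\). The equations therefore hold at \(y=y^*\), \(\varepsilon=0\). Their Jacobian there is block triangular, with invertible diagonal blocks \((e^{-2\pi\ii\nu}-1)I\) and \(A_g\). The implicit function theorem gives a fixed point \(y_\varepsilon=y^*+O(\varepsilon)\), unique in a fixed neighborhood of \(y^*\).

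The map \(\Pi\) is the \(N\)th power of the map that advances to the next firing and shifts the labels. By uniqueness, that map also fixes \(y_\varepsilon\). Successive firings on this trajectory are thus separated by a constant time \(T=h+O(\varepsilon)\), and the relabeled states differ by a rigid motion. Its angle is \(\Theta=(\nu-1)T\), which is not a multiple of \(2\pi\) for small \(\varepsilon\). The rigid motion is therefore a rotation about a point. This gives the symmetry in Definition \ref{def:ring}.

\emph{Stability.} For fixed \(M\), and starting from \(\chi=0\), the slow state after \(M\) cycles is
\[
y+\varepsilon\sum_{n=0}^{M-1}W(y,2\pi\nu n,0)+O_M(\varepsilon^2)
\]
in the \(C^1\) norm. The final angle \(\chi_M\) has derivative \(O_M(\varepsilon)\) with respect to \(y\). By equidistribution,
\begin{multline*}
D\Pi^M(y)=R_{-\chi_M}\big[I+\varepsilon M(A+E_M)\\
+O_M(\varepsilon|y-y^*|+\varepsilon^2)\big],
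\end{multline*}
where \(E_M\to0\) as \(M\to\infty\). The operator \(A\) is normal, and the rotations are isometries that commute with it.

Suppose that \(A\) is Hurwitz. Choose \(M\) large, then a small radius, and then \(\varepsilon\) small. On the ball of that radius about \(y_\varepsilon\), we obtain \(\|D\Pi^M\|\le1-\varepsilon M/C\). Hence \(\Pi^M\) is a contraction of this ball, whose radius is independent of \(\varepsilon\). A trajectory in a smaller fixed neighborhood of \(y^*\) is in this ball at the next firing of robot \(1\).

Suppose instead that \(A\) has an eigenvalue with positive real part. Write \(\xi=\xi_u+\xi_c\) in its unstable subspace and the orthogonal complement. The rotations preserve both subspaces. The map \(I+\varepsilon MA\) stretches \(\xi_u\) by at least \(1+\varepsilon M/C\), and \(\xi_c\) by at most \(1+O_M(\varepsilon^2)\). For large \(M\) and small \(\varepsilon\), the derivative \(D\Pi^M(y_\varepsilon)\) therefore preserves the cone \(|\xi_u|\ge|\xi_c|\) and expands \(|\xi_u|\) in it by a fixed factor. Its spectral radius exceeds one, so \(y_\varepsilon\) is unstable.

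\emph{The common center.} Consider a trajectory whose reduced states \(y_n\) converge exponentially to \(y_\varepsilon\). Let \(z^{(n)}\) and \(\chi_n\) be the center and heading of robot \(1\) at its \(n\)th firing. By symmetry,
\[
z^{(n+1)}-z^{(n)}=\varepsilon e^{\ii\chi_n}Q(y_n,\varepsilon)
\]
for a smooth function \(Q\). The increments \(\chi_{n+1}-\chi_n\) converge exponentially to an angle \(\Psi=2\pi\nu+O(\varepsilon)\). The sequence
\[
z^{(n)}-\frac{\varepsilon e^{\ii\chi_n}Q(y_\varepsilon,\varepsilon)}{e^{\ii\Psi}-1}
\]
has exponentially small increments, so it converges to a point \(z_*\). On the trajectory of the fixed point it is constant and equals the center of the rotation found above. Since \(y_\varepsilon=y^*+O(\varepsilon)\), and the centers and gaps change by \(O(\varepsilon)\) within a cycle, \eqref{eq:ring} follows. \qed

\end{document}
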